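# Small Encoders Must Overlearn: The Utility–Leakage Frontier of Model Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-privilege learning asks for representations that reveal a task label and nothing else. The known obstruction requires noisy labels and forces at most one bit of leakage on a binary task. It cannot explain why representations shared in practice reveal whole records. We prove that a much larger obstruction arises when the encoder is smaller than the task. For Gaussian data in dimension $d$ and *every* noise-stable task in random orientation, we characterise the best accuracy of an encoder described by $s=o(d^2)$ bits at each level of leakage. The optimum is to release about $s/d$ linear features, the norm, and a noisy copy of the entire record. No architecture or training method does better. Any accuracy beyond that of the linear features and the norm costs $\Omega(d)$ bits of leakage, even with noiseless labels. It also exposes a second attribute that cannot be censored. We obtain the frontier in closed form for similarity verification and, for encoders of polynomial size, for tasks computed by wide random networks.

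## 1 Introduction

In model partitioning, a user runs a small encoder on their record and sends its output to a service provider, who completes the prediction. The least-privilege principle (LPP) demands that this output reveal nothing beyond the task label (Melis et al., 2019).

**The Known Trade-Off.** Stadler et al. (2024) formalise the LPP as a bound $\gamma$ on conditional maximal leakage. They prove that, if every label is possible for every record, then the utility of a representation is at most $\gamma$ bits. With $k$ labels, this forces at most $\log k$ bits of leakage. With noiseless labels nothing is forced, because the encoder can output the label.

**Overlearning.** The leakage observed in practice is far larger. Intermediate features permit reconstruction of the input (Hoefler et al., 2026). They also predict attributes unrelated to the task, even after censoring. Song & Shmatikov (2020) call this *overlearning* and argue from experiments that it is intrinsic to some tasks.

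A theorem about unrestricted encoders cannot force leakage of this size, because such an encoder can send just its prediction. But a user who can compute the prediction has no need for the provider. The question for model partitioning is therefore: *how much must an encoder leak when it is too small to hold the task?*

**Contributions.** We answer this question for Gaussian data and tasks in random orientation. We restrict only the number of bits that describe the encoder.

1. We characterise the trade-off between accuracy, leakage and encoder size for every noise-stable task (Theorem 1). An encoder of size $o(d^2)$ can reach a given accuracy with leakage $o(d)$ if and only if $o(d)$ linear features and the norm reach it (Corollary 1).
2. We prove that overlearning is intrinsic in this setting. There is a second attribute, of the same form as the task, that every small encoder reveals as accurately as the label (Theorem 2).
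3. We solve similarity verification in closed form (Theorem 3). At size $o(d^2)$, 90% accuracy costs about $2.18$ bits of leakage *per input coordinate*, and the provider can approximately reconstruct the record up to sign. At size $O(d^2)$, leakage can be bounded by one bit.
4. We give the frontier for Gaussian process tasks at all sizes strictly between consecutive powers of $d$ (Theorem 4).

Stadler et al. ask whether their trade-off improves without label noise, or for a less rich class of attributes. Theorems 1–3 show that neither relaxation rescues a small encoder.

**Related Work.** Zhao et al. (2020) bound the cost of hiding one attribute that is correlated with the label. Carlini et al. (2021) prove that useful instance encodings admit distinguishing attacks, and note that their results leave security against reconstruction open. Maeng et al. (2023) and Hwang et al. (2026) work in the opposite direction and certify that given encoders are hard to invert. Dubois et al. (2021) find the rate needed to serve a whole family of invariant tasks. Our encoder serves a single task and may be trained for it.

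The closest idea is that of functions that small circuits cannot compress (Dubrov & Ishai, 2006; Applebaum et al., 2015; see also Davì et al., 2010). That work limits the length of the message and concerns specially constructed or random functions. To our knowledge, no earlier result determines the leakage of a size-limited encoder for general noise-stable tasks. We credit the sources of our proof tools in Section 3.4.

## 2 Problem Setup

**Notation.** Logarithms are to base 2 and $|\cdot|$ is the Euclidean norm. The record is $X\sim\mathcal N(0,I_d)$, and $N$ denotes independent standard Gaussian noise. We write $\|h\|=(\mathbb E|h(X)|^2)^{1/2}$, $\Pi_V$ for projection onto a subspace $V$, and $\Delta_k$ for the distributions on $k$ labels.

**Assumptions on the Data Distribution.** A task is given by a *template* $g:\mathbb R^d\to\Delta_k$ and an orientation. Labels may be noisy or deterministic. Fix a function $\omega$ with $\omega(t)\to0$ as $t\to0$.

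**Assumption 1 (Noise stability).** For all $t\in(0,1]$,
$$\mathbb E\,\big|g(X)-g\big(e^{-t}X+\sqrt{1-e^{-2t}}\,N\big)\big|^2\le\omega(t)^2.$$

This holds, with $\omega$ independent of $d$, for templates with bounded Lipschitz constant and for polynomial threshold functions of bounded degree (Kane, 2011).

**Assumption 2 (Random orientation).** Given $X$, the label $Y$ has law $g(UX)$, where $U$ is drawn once from the Haar measure on $SO(d)$.

This says that the task is not built into the encoder's architecture. It holds when labels come from a network whose first layer has i.i.d. Gaussian weights independent of the other parameters. The provider knows $g$ and $U$. Accuracy and leakage are evaluated at the realised $U$.

**Encoders.** An *encoder* is a channel $W$ from $X$ to a representation $Z$ in a standard Borel space. A *family of size $s$* is a set $\mathcal W$ of at most $2^s$ encoders, fixed before $U$ is drawn. Training may select any member, with full knowledge of $U$. This covers two situations.

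- *A small device.* Any architecture with $s$ bits of weights is such a family. Its depth, running time, output length and internal randomness are unrestricted.
- *Few labels.* Any encoder trained on $m$ independent labelled records belongs to a family of size $m\log k$, once we condition on the unlabelled records and the learner's coins.

## 3 The Least-Privilege Principle for Small Encoders

### 3.1 Utility Measure

For a label with law $h(X)$, the Bayes accuracy obtainable from $Z$ is
$$\operatorname{Acc}(W,h)=\mathbb E\max_y\mathbb E[h_y(X)\mid Z].$$
We abbreviate $\operatorname{Acc}(W)=\operatorname{Acc}(W,g\circ U)$.

### 3.2 Leakage Measure

Let $\hat S(\cdot)$ be the Bayes-optimal guess of an attribute $S$. Stadler et al. require, for every $S$, that
$$I_\infty(S;Z\mid Y)=\log\frac{\Pr[S=\hat S(Z,Y)]}{\Pr[S=\hat S(Y)]}\le\gamma.$$
On finite spaces, the closed form of Issa et al. (2020) makes this equivalent to the following condition, which we use on general spaces.

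**Definition 1 (LPP).** An encoder satisfies *$\gamma$-LPP* if for each label $y$ there is a probability measure $\nu_y$ such that $W(\cdot\mid x)\le2^\gamma\nu_y$ for almost every $x$ with $\Pr[Y=y\mid x]>0$. It is *$\gamma$-bounded* if a single measure works for almost every $x$.

A $\gamma$-bounded encoder satisfies $\gamma$-LPP. Conversely, averaging the $\nu_y$ shows that a $\gamma$-LPP encoder is $(\gamma+\log k)$-bounded. Also, $\gamma$-LPP implies $I(X;Z\mid Y)\le\gamma$, the weaker constraint of the conditional entropy bottleneck (Fischer, 2020).

### 3.3 Strawman Approach: Project and Add Noise

A simple encoder releases the few features it knows to be relevant and blurs everything else.

**Definition 2 (Projection benchmark).** Let $A(V,q)$ be the Bayes accuracy of predicting a label with law $g(X)$ from
$$\big(\Pi_VX,\ \ |X|,\ \ \sqrt q\,X+\sqrt{1-q}\,N\big).$$
Set $A(r,q)=\sup_{\dim V=r}A(V,q)$ and $q(\gamma)=1-2^{-2\gamma/d}$.

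Here $q(\gamma)$ is the fidelity at which $\gamma$ bits can describe a Gaussian vector. The noisy copy makes no use of the task, so one might expect a trained nonlinear encoder to spend its leakage budget better.

### 3.4 The Trade-Off Between Size, Utility and Leakage

Our main result is that the strawman is optimal. All proofs are in Appendix A.

**Theorem 1 (Frontier for Small Encoders).** For all $k,\omega$ and $\varepsilon>0$ there are $c,C,d_0>0$ with the following property. Let $d\ge d_0$, let Assumptions 1 and 2 hold, and let $r$ be an integer with $0\le r\le cd$.

1. Let $\mathcal W$ have size at most $cd(r+1)$. With probability at least $1-2^{-cd(r+1)}$ over $U$, for all $W\in\mathcal W$ and all $\gamma\ge0$,
$$
\begin{aligned}
W\text{ satisfies }\gamma\text{-LPP}&\ \Longrightarrow\ \operatorname{Acc}(W)\le A(r,q(\gamma))+\varepsilon,\\
I(X;Z\mid Y)\le cd&\ \Longrightarrow\ \operatorname{Acc}(W)\le A(r,0)+\varepsilon.
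\end{aligned}
$$
2. For each $\gamma\ge0$ there is a family of size $Cdr$ that, for every $U$, contains a $(\gamma+C(r+1))$-bounded encoder with $\operatorname{Acc}(W)\ge A(r,q(\gamma))-\varepsilon$.

For $r=o(d)$, the two parts agree in leakage per coordinate up to $o(1)$, and in size up to a constant factor. They determine which tasks admit small encoders with low leakage.

**Corollary 1 (Feasibility).** Consider a sequence of tasks with $d\to\infty$ and fixed $k,\omega$. For each $p\in(0,1]$, the following are equivalent.

1. Some families of size $o(d^2)$ contain, with probability tending to one, an $o(d)$-LPP encoder of accuracy at least $p-o(1)$.
2. $A(r,0)\ge p-o(1)$ for some $r=o(d)$.

**Overlearning.** High maximal leakage might be witnessed only by a contrived attribute. We next exhibit a witness that has exactly the form of the task.

**Theorem 2 (Overlearning Is Intrinsic).** The constants in Theorem 1 can be chosen so that the following also holds. There is a Haar-distributed $U'$, coupled with $U$ in a way that does not depend on the encoders. Let $S$ have law $g(U'X)$, independently of $(Y,Z)$ given $X$. For any family $\mathcal W$ of size at most $cd(r+1)$, with probability at least $1-2^{-cd(r+1)}$:

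1. $\Pr[S=\hat S(Y)]\le A(r,0)+\varepsilon$;
2. $\Pr[S=\hat S(Z)]\ge\operatorname{Acc}(W)-\varepsilon$ for every $W\in\mathcal W$.

Hence $2^{I_\infty(S;Z\mid Y)}\ge(\operatorname{Acc}(W)-\varepsilon)/(A(r,0)+\varepsilon)$.

**Interpretation.** One attribute works against all members of the family at once. The conclusion therefore survives a training procedure that knows $S$ and tries to censor it. Lowering the adversary's accuracy on $S$ lowers the task accuracy with it.

**Proof Idea and Related Techniques.** The converse has two steps. First, we set aside the $r$ most influential directions of the task, as in active subspace methods (Constantine et al., 2014). Accuracy then concentrates so strongly over rotations of the other directions that no member of a small family can adapt to them. Bubeck & Sellke (2021) similarly set concentration against a parameter count.

Second, we show that an encoder blind to these rotations cannot beat Gaussian noise. A few extra measurements make the posterior covariance small. This is a version of the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012; Eldan, 2020). The value of such a posterior depends only on the length of its mean, much as for bands in spherical spin glasses (Subag, 2018). The leakage constraint bounds that length.

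The matching encoder adapts the spherical mechanism of Bhowmick et al. (2018). Kipnis & Reeves (2021) show that spherical codes act like Gaussian noise.

**LPP vs. LDP.** Take the encoder of Theorem 1(2) and, with probability $\varepsilon$, replace its output by a sample from its dominating measure. The result is locally differentially private, with base-2 parameter $\gamma+C(r+1)+\log(1/\varepsilon)$. The two notions thus share the same frontier.

**Takeaways.** A small encoder can protect a record only as far as the task depends on few linear features. It must pay for further accuracy with a constant amount of leakage per coordinate.

## 4 Evaluation on Two Task Families

We now evaluate the frontier analytically for two kinds of noiseless task.

### 4.1 Similarity Verification

For even $d$, split $x=(x^{(1)},x^{(2)})$ into halves and let $G(x)=\operatorname{sign}\langle x^{(1)},x^{(2)}\rangle$. The label $Y=G(UX)$ says whether two embeddings of the record are positively aligned.

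**Theorem 3 (Verification).** For every $\varepsilon>0$ there are $c,C>0$ such that the following holds for large even $d$. Let $\mathcal W$ have size at most $cd^2$, and let $S=G(U'X)$ with $U'$ an independent copy of $U$. With probability at least $1-2^{-cd^2}$, we have $\Pr[S=\hat S(Y)]\le\frac12+\varepsilon$, and every $W\in\mathcal W$ satisfies the following, where $p=\operatorname{Acc}(W)$.

1. If $I(X;Z\mid Y)\le\gamma$, in particular under $\gamma$-LPP, then
$$p\le\frac12+\frac1\pi\arcsin\big(1-2^{-2\gamma/d}\big)+\varepsilon.$$
2. $\Pr[S=\hat S(Z)]\ge p-\varepsilon$.
3. Some unit vector $v(Z)$ has $\mathbb E\langle v(Z),X/|X|\rangle^2\ge(2p-1)^2-\varepsilon$.

Conversely, for each $\gamma$ a single $(\gamma+C)$-bounded encoder comes within $2\varepsilon$ of the bound in item 1 for every $U$. Moreover, some family of size $Cd^2$ contains, for every $U$, a one-bit encoder with $p\ge1-\varepsilon$ and $I(X;Z\mid Y)\le\varepsilon$.

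At size $o(d^2)$, accuracies of 75%, 90% and 99% thus cost about $0.89d$, $2.18d$ and $5.49d$ bits of leakage. Training the encoder saves nothing at this scale.

### 4.2 Wide Random Networks

Let $\xi(u)=\sum_{j\ge0}\xi_ju^j$, with $\xi_j\ge0$ and $\xi(1)=1$. Let $F$ be the centred Gaussian field on the unit sphere with covariance $\xi(\langle\theta,\theta'\rangle)$, and let $Y=\operatorname{sign}F(X/|X|)$. Such kernels describe infinitely wide random networks of any fixed depth (Daniely et al., 2016). The family of encoders is fixed before $F$ is drawn.

**Theorem 4 (Encoders of Polynomial Size).** Fix $\xi$, $\kappa>0$ and an integer $\ell\ge0$. Suppose that $s/d^\ell\to\infty$ and $s/d^{\ell+1}\to0$. Consider the expected accuracy of the best $\kappa d$-LPP member of a family, taken as zero if there is none. Its supremum over families of size $s$ converges to
$$\frac12+\frac1\pi\arcsin\sqrt{\sum_{j\le\ell}\xi_j+\sum_{j>\ell}\xi_jq^j},\qquad q=1-2^{-2\kappa}.$$

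The encoder evaluates the degrees it can store. The provider obtains the other degrees only through a noisy copy of the record. If $\xi$ is not a polynomial, as for ReLU networks, then at every polynomial size, accuracy sufficiently close to one requires $\Omega(d)$ bits of leakage.

## 5 Limitations and Future Work

Our results concern Gaussian data and randomly drawn tasks. An architecture that already matches the task, as convolutions partly match images, can evade them. Some such restriction is necessary, because the predictor for a fixed task is by itself a family of size zero.

The constants are not optimised, and we report no experiments. We locate size thresholds only up to constant factors, so the exact frontier at $s=\Theta(d^2)$ in Theorem 3 remains open. We also treat a single message to an unbounded provider. Interactive protocols and computational security are outside our model.

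## 6 Conclusions

An encoder that is too small to hold the task faces a trade-off that grows with the dimension of the data and needs no label noise. In the settings of Theorems 1 and 4, its best strategy is to send what it can compute together with a noisy copy of the record. Overlearning then follows from the size of the encoder, however it is trained.

## Impact Statement

These results can help assess claims that sharing features in place of records ensures purpose limitation. They concern idealised distributions and do not measure the leakage of any deployed system.

## A Formal Details

Terms $o(\cdot)$ refer to $d\to\infty$. They may depend on fixed parameters such as $k,t,\delta,\tau$, but are uniform over templates, subspaces and encoders. We repeatedly use
$$|\operatorname{Acc}(W,h)-\operatorname{Acc}(W,h')|\le\mathbb E|h(X)-h'(X)|\le\|h-h'\|.\tag{1}$$

**Sensitivity to Rotations.** Fix $t\in(0,1]$ and define the smoothed template
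$$f(x)=\mathbb E\,g\big(e^{-t}x+\sqrt{1-e^{-2t}}\,N\big)\in\Delta_k.$$

**Lemma 1.** We have $\|f-g\|\le\omega(t)$ and $\|Df(x)\|_F^2\le1/(2t)$ for all $x$. There is a matrix $M\succeq0$ with $\operatorname{tr}M\le t^{-2}$ such that, for every orthogonal $Q$,
$$\|f\circ Q-f\|^2\le\operatorname{tr}\big((Q-I)^\top M(Q-I)\big).$$

*Proof.* The first claim follows from Assumption 1 and Jensen's inequality. Gaussian integration by parts gives
$$\nabla f_y(x)=(e^{2t}-1)^{-1/2}\,\mathbb E\big[g_y\big(e^{-t}x+\sqrt{1-e^{-2t}}N\big)N\big].$$
Bessel's inequality and $|g|\le1$ give the second claim.

Identify the degree-$j$ Hermite component of $f_y$ isometrically with a symmetric tensor $T_{y,j}$, viewed as a $d\times d^{j-1}$ matrix. It equals $e^{-tj}$ times the corresponding tensor of $g_y$. Set
$$M=\sum_y\sum_{j\ge1}j^2\,T_{y,j}T_{y,j}^\top.$$
Then $\operatorname{tr}M\le\sup_jj^2e^{-2tj}\le t^{-2}$. Composition with $Q$ applies $Q^\top$ to each of the $j$ indices of $T_{y,j}$. Changing one index at a time and using symmetry gives
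$$\|(Q^\top)^{\otimes j}T_{y,j}-T_{y,j}\|_F\le j\,\|(Q-I)^\top T_{y,j}\|_F.$$
Square and sum over $y$ and $j$. ∎

From now on, $V$ is a subspace with $n=\dim V^\perp\ge d/2$, and $R$ is a Haar rotation of $V^\perp$, extended by the identity on $V$.

**Lemma 2 (Concentration).** Suppose that $d\ge8$ and $v^\top Mv\le|v|^2/(t^2D)$ for all $v\in V^\perp$. If a real functional $\Gamma$ is 1-Lipschitz for $\|\cdot\|$, then
$$\Pr\big[\,|\Gamma(f\circ R)-\mathbb E\,\Gamma(f\circ R)|>\eta\,\big]\le2\exp(-\eta^2t^2dD/96).$$

*Proof.* For two such rotations, the columns of $R_1R_2^{-1}-I$ lie in $V^\perp$. By Lemma 1,
$$\|f\circ R_1-f\circ R_2\|^2=\|f\circ(R_1R_2^{-1})-f\|^2\le\|R_1-R_2\|_F^2/(t^2D).$$
A function on $SO(n)$ that is $L$-Lipschitz in Frobenius norm exceeds its mean by $\eta$ with probability at most $\exp(-(n-2)\eta^2/(24L^2))$ (Meckes, 2019, Theorem 5.17). Apply this to both tails, using $n-2\ge d/4$. ∎

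**Pinning the Posterior.** Write $X=\Pi_VX+\rho\Theta$, where $\rho\ge0$ and $\Theta$ lies on the unit sphere $\mathbb S^{n-1}$ of $V^\perp$. Then $\Theta$ is uniform and independent of $B=(\Pi_VX,\rho)$. For a probability measure $\mu$ on this sphere, let $a(\mu)$ be the length of its mean, and let $\sigma(\mu)^2$ be the largest eigenvalue of its covariance.

**Lemma 3 (Pinning).** For large $d$ and every encoder, there is a function $Z^+$ of $(X,Z)$ that determines $(B,Z)$ and such that the law $\mu$ of $\Theta$ given $Z^+$ has the following properties.

1. $\mathbb E\,\sigma(\mu)^2\le n^{-1/2}$.
2. $(n/2-o(d))\,\mathbb E\log\frac1{1-a(\mu)^2}\le I(X;Z)+o(d)$.
3. Fix $\delta\in(0,1)$ and $\gamma_0$. There is $c_\delta>0$ such that, if $\dim V\le c_\delta d$ and the encoder is $(\gamma+\gamma_0)$-bounded, then $\mathbb E(a(\mu)^2-q(\gamma))_+\le\delta+o(1)$, uniformly in $\gamma\ge0$.

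*Proof.* Let $J=2\lceil\sqrt n\rceil$ and $\alpha=(n-J-2)/2$. Start from $H_0=(B,Z)$. Given $H_i$, choose a unit vector $v_{i+1}\in V^\perp$, orthogonal to $v_1,\dots,v_i$, that maximises the conditional variance of $\langle v_{i+1},\Theta\rangle$. Set $H_{i+1}=(H_i,\langle v_{i+1},\Theta\rangle)$. We make these choices measurably on all histories, including null ones.

Let $\mu_i$ be the law of $\Theta$ given $H_i$. Its covariance vanishes on $v_1,\dots,v_i$, so the maximised variance is $\sigma(\mu_i)^2$. Hence
$$\sum_{i<J}\mathbb E\,\sigma(\mu_i)^2\le\mathbb E\sum_{i<J}\langle v_{i+1},\Theta\rangle^2\le1.$$
Fix $i<J$ with $\mathbb E\,\sigma(\mu_i)^2\le1/J$ and put $Z^+=H_i$. This gives item 1.

As a function of $Z^+$, extend $v_1,\dots,v_i$ to $J$ orthonormal vectors whose span contains the mean of $\mu$. Let $\beta=\beta(\Theta,B,Z)$ be the squared length of the projection of $\Theta$ on that span. By Jensen's inequality,
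$$a(\mu)^2\le\mathbb E[\beta\mid Z^+].\tag{2}$$

Now fix $(b,z)$ and run this procedure on a uniform point $\Theta'$. After each measurement, the unmeasured part of $\Theta'$ is uniform on a sphere in the remaining directions. The $J$ measurements therefore have the law of $J$ fixed coordinates. So $\beta(\Theta',b,z)$ has law $\operatorname{Beta}(J/2,\alpha+1)$, and
$$\mathbb E\big(1-\beta(\Theta',b,z)\big)^{-\alpha}=\prod_{j=1}^{J/2}\frac{\alpha+j}{j}\le n^{J/2}.\tag{3}$$

By (3) and the Donsker–Varadhan inequality,
$$\alpha\,\mathbb E\log\tfrac1{1-\beta}\le I(\Theta;B,Z)+\tfrac J2\log n.$$
Since $I(\Theta;B,Z)=I(\Theta;Z\mid B)\le I(X;Z)$, item 2 follows from (2) and convexity.

For item 3, write $q=q(\gamma)$. We may assume $q+\delta<1$. The law of $(\Theta,B,Z)$ is at most $2^{\gamma+\gamma_0}$ times a product law with $\Theta$ uniform. Also $2^\gamma=(1-q)^{-d/2}$ and $1-q-\delta\le(1-q)e^{-\delta}$. Markov's inequality, (3) and $1-q>\delta$ give
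$$\Pr[\beta>q+\delta]\le2^{\gamma+\gamma_0}n^{J/2}(1-q-\delta)^\alpha\le2^{\gamma_0}n^{J/2}\,\delta^{-(d/2-\alpha)}e^{-\delta\alpha}.$$
As $d/2-\alpha\le c_\delta d/2+O(\sqrt d)$, this tends to zero when $c_\delta$ is small. By (2), $\mathbb E(a(\mu)^2-q)_+\le\mathbb E(\beta-q)_+\le\delta+o(1)$. ∎

**The Value of a Posterior.** Call $b=(v,\rho)$ *typical* if $|\rho^2/n-1|\le n^{-1/4}$. Then $B$ is typical with probability $1-o(1)$. Define
$$\operatorname{val}_b(\mu)=\mathbb E_R\max_y\int f_y(v+\rho R\theta)\,d\mu(\theta).$$

**Lemma 4 (Comparison).** For large $d$, typical $b$ and any $\mu,\mu'$,
$$|\operatorname{val}_b(\mu)-\operatorname{val}_b(\mu')|\le5(\eta/t)^{1/4},\qquad\eta=\sigma(\mu)+\sigma(\mu')+|a(\mu)-a(\mu')|.$$

*Proof.* Let $h(\theta)=f(v+\rho R\theta)$. By rotation invariance, $\mathbb E_R\langle h(\theta),h(\theta')\rangle=K(\langle\theta,\theta'\rangle)$ for some function $K$.

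Let $\theta_\phi$ traverse a great circle at unit speed. Given $R\theta_\phi$, the vector $R\dot\theta_\phi$ is a uniform unit vector in a space of dimension $n-1$. By Lemma 1,
$$\mathbb E_R\Big|\frac{d}{d\phi}h(\theta_\phi)\Big|^2\le\frac{\rho^2}{2t(n-1)}\le\frac1t.$$
Since $|h|\le1$, the map $\phi\mapsto K(\cos\phi)$ is $t^{-1/2}$-Lipschitz. On $[0,\pi]$ we have $|\cos\phi-\cos\phi'|\ge2(\phi-\phi')^2/\pi^2$. Therefore
$$|K(u)-K(u')|\le3\sqrt{|u-u'|/t}.\tag{4}$$

Rotating $\mu'$ does not change its value, so we may assume that the two means point in the same direction. Draw $\theta_1,\theta_2$ independently, each from either $\mu$ or $\mu'$, and let $m_1,m_2$ be their means. The identity
$$\langle\theta_1,\theta_2\rangle=\langle\theta_1-m_1,\theta_2\rangle+\langle m_1,\theta_2-m_2\rangle+\langle m_1,m_2\rangle$$
shows that
$$\mathbb E\,|\langle\theta_1,\theta_2\rangle-a(\mu)^2|\le2\eta.\tag{5}$$
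By (4) and (5), each double integral below is within $3\sqrt{2\eta/t}$ of $K(a(\mu)^2)$. Thus
$$\mathbb E_R\Big|\int h\,d\mu-\int h\,d\mu'\Big|^2=\iint K\,d\mu\,d\mu-2\iint K\,d\mu\,d\mu'+\iint K\,d\mu'd\mu'\le12\sqrt{2\eta/t}.$$
The claim follows because the maximum coordinate is a 1-Lipschitz function. ∎

**Encoders That Are Blind to the Rotation.** For fixed $b=(v,\rho)$, let $\Phi_b(u)$ be the Bayes accuracy of predicting a label with law $f(v+\rho\Theta)$ from
$$O_u=\sqrt u\,\rho\Theta+\sqrt{1-u}\,N,$$
where $N$ is standard Gaussian on $V^\perp$. The function $\Phi_b$ is non-decreasing, because $O_{u'}$ can be simulated from $O_u$ when $u'\le u$. Observing $(B,O_q)$ is equivalent to the observation in Definition 2. Hence, by (1),
$$|\mathbb E\,\Phi_B(q)-A(V,q)|\le\omega(t).\tag{6}$$

**Lemma 5.** Uniformly over typical $b$, all $\mu$ and all $u\in[0,1]$,
$$|\operatorname{val}_b(\mu)-\Phi_b(u)|\le5t^{-1/4}\big(\sigma(\mu)+|a(\mu)-\sqrt u|\big)^{1/4}+o(1).\tag{7}$$
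For every fixed encoder $W$ and every $q\in[0,1]$, with $\mu$ from Lemma 3,
$$\mathbb E_R\operatorname{Acc}(W,f\circ R)\le\mathbb E\,\Phi_B\big(\min\{a(\mu)^2,q\}\big)+5t^{-1/4}\big(\mathbb E(a(\mu)^2-q)_+\big)^{1/8}+o(1).\tag{8}$$

*Proof.* Let $\lambda_u$ be the law of $\Theta$ given $O_u$, and let $e=O_u/|O_u|$. The pair $(\Theta,O_u)$ is rotation invariant, so $\Phi_b(u)=\mathbb E\operatorname{val}_b(\lambda_u)$.

In probability, and uniformly over $u$ and typical $b$, we have $|O_u|^2/n\to1$ and $\langle\Theta,O_u\rangle/\sqrt n-\sqrt u\to0$. So $\mathbb E(\langle\Theta,e\rangle-\sqrt u)^2=o(1)$. The measure $\lambda_u$ is invariant under rotations that fix $e$. Its mean is therefore parallel to $e$. Its covariance has one eigenvalue equal to the conditional variance of $\langle\Theta,e\rangle$, and the others are at most $1/(n-1)$. Hence
$$\mathbb E\big[\sigma(\lambda_u)+|a(\lambda_u)-\sqrt u|\big]=o(1).\tag{9}$$
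Lemma 4 now gives (7).

Giving $Z^+$ to the provider can only raise accuracy, so $\mathbb E_R\operatorname{Acc}(W,f\circ R)\le\mathbb E\operatorname{val}_B(\mu)$. Apply (7) with $u=\min\{a(\mu)^2,q\}$. Then (8) follows from Lemma 3(1), the inequality $(a-\sqrt q)_+^2\le(a^2-q)_+$, and Jensen's inequality. ∎

### A.1 Omitted Proofs

**Proof of Theorem 1(1).** Choose $t$ with $\omega(t)\le\varepsilon/8$, and then $\delta$ with $5t^{-1/4}\delta^{1/8}\le\varepsilon/4$. Let $V$ be spanned by the top $r$ eigenvectors of $M$. The next eigenvalue is at most $\operatorname{tr}M/(r+1)$, so Lemma 2 applies with $D=r+1$.

Write $U=RU_0$, where $U_0$ is Haar on $SO(d)$ and independent of $R$. Condition on $U_0$ and regard $U_0X$ as the record. This changes neither the size of the family nor the leakage of any member, and the task becomes $g\circ R$.

Apply Lemma 2 to each functional $\operatorname{Acc}(W,\cdot)$, with $\eta=\varepsilon/8$. For small $c$ and large $d$, a union bound and (1) show that, with the claimed probability,
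$$\big|\operatorname{Acc}(W)-\mathbb E_R\operatorname{Acc}(W,f\circ R)\big|\le\varepsilon/4\quad\text{for all }W\in\mathcal W.\tag{10}$$

If $W$ satisfies $\gamma$-LPP, it is $(\gamma+\log k)$-bounded. For $c\le c_\delta$, Lemma 3(3) gives $\mathbb E(a(\mu)^2-q)_+\le\delta+o(1)$ with $q=q(\gamma)$.

If instead $I(X;Z\mid Y)\le cd$, then $I(X;Z)\le cd+\log k$. Since $a^2\le\log\frac1{1-a^2}$, Lemma 3(2) gives the same estimate with $q=0$ when $c$ is small.

In both cases, (10), (8), the monotonicity of $\Phi_b$ and (6) yield
$$\operatorname{Acc}(W)\le A(V,q)+5\varepsilon/8+o(1)\le A(r,q)+\varepsilon.\qquad∎$$

**Proof of Theorem 1(2).** Let $q=q(\gamma)$, and choose $V$ of dimension $r$ with $A(V,q)\ge A(r,q)-\varepsilon/2$. We will take $t$ small, then $\delta<1/2$ small, then $d$ large.

*The encoder when $U=I$.* It sends three messages, using independent randomness.

- $Z_1=e^{-t/2}\Pi_VX+\sqrt{1-e^{-t}}\,\Pi_VN$, replaced by $\bot$ if $|\Pi_VX|^2>r/\delta$.
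- $Z_2$ is the cell containing $\rho$ in a partition of $[\sqrt n-1/\delta,\sqrt n+1/\delta]$ into $O(\delta^{-2})$ intervals of length at most $\delta$. It is $\bot$ if $\rho$ lies outside this range.
- $Z_3$ is uniform on the band $\{e\in\mathbb S^{n-1}:\sqrt q-\delta\le\langle e,\Theta\rangle\le\sqrt q\}$. If $\sqrt q<\delta$, it is uniform on the whole sphere.

By Markov's inequality, $\Pr[Z_1=\bot]\le\delta$. Since $\mathbb E(\rho-\sqrt n)^2\le2$, also $\Pr[Z_2=\bot]\le2\delta^2$.

*Leakage.* Put $\varsigma=1-e^{-t}$. We have $|z-m|^2\ge|z|^2/2-|m|^2$. So, when $Z_1\ne\bot$, its density is at most $2^{r/2}e^{r/(2\delta\varsigma)}$ times that of $\mathcal N(0,2\varsigma I_r)$. The message $Z_2$ takes boundedly many values.

A coordinate of a uniform point of $\mathbb S^{n-1}$ has density at least $\frac12(1-x^2)^{(n-3)/2}$. The band therefore has measure at least
$$\tfrac\delta2(1-q)^{d/2}=\tfrac\delta2\,2^{-\gamma}.\tag{11}$$
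Together these bounds show that the encoder is $(\gamma+C(r+1))$-bounded, at every $x$.

*Accuracy.* The pair $(\Theta,Z_3)$ is rotation invariant and independent of $B$. The law of $\Theta$ given $Z_3$ has $|a-\sqrt q|\le\delta$ and, for large $d$, $\sigma\le\delta$. By (7) and (6), the Bayes rule for $f$ based on $(B,Z_3)$ has accuracy at least
$$A(V,q)-\omega(t)-5(2\delta/t)^{1/4}-o(1).$$

The provider does not see $B$. At a cost of $\delta$ in accuracy, ignore the truncation of $Z_1$. The provider draws $B'$ from the law of $B$ given $(Z_1,Z_2)$ and applies the same rule to $(B',Z_3)$. Let $X'$ be the record with components $(B',\Theta)$. Then $(X',Z_3)$ has the law of $(X,Z_3)$, so the further loss is at most $\mathbb E|f(X)-f(X')|$.

The $V$-components of $X$ and $X'$ are jointly Gaussian with correlation $e^{-t}$. In the Hermite expansion, noise on some coordinates changes a function by no more in $L^2$ than noise on all of them. The coefficients of $f$ are dominated by those of $g$. So changing the $V$-component costs at most $\omega(t)$. By Lemma 1, changing $\rho$ costs at most $\delta/\sqrt{2t}+4\delta^2$. Returning from $f$ to $g$ costs a further $\omega(t)$.

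*General $U$.* The $r\times d$ matrices with orthonormal rows have a $\delta$-net in operator norm with at most $(3/\delta)^{dr}$ elements. Our family consists of the above encoders for the row spaces of these elements.

Let the rows of $L_0$ be an orthonormal basis of $V$. Put $L=L_0U$, and let $\hat L$ be a net element within $\delta$ of $L$. The matrix
$$T=L^\top\hat L+(I-L^\top L)(I-\hat L^\top\hat L)$$
satisfies $T-I=L^\top(\hat L-L)-(I-L^\top L)(\hat L-L)^\top\hat L$. Hence $\|T-I\|_{\rm op}\le2\delta$. Its polar factor $Q=T(T^\top T)^{-1/2}$ is orthogonal, with $\|Q-I\|_{\rm op}\le4\delta$. Since $LT=\hat L$ and $T^\top T$ is the identity on the row space of $\hat L$, we have $LQ=\hat L$.

The encoder for $\hat L$ is thus the one analysed above for the task $g\circ(UQ)$, up to a change of coordinates. By Lemma 1,
$$\|g\circ(UQ)-g\circ U\|\le2\omega(t)+4\delta/t.$$
By (1), all the losses sum to $5\omega(t)$ plus terms that vanish as $\delta\to0$ and $d\to\infty$. This sum can be made at most $\varepsilon/2$. ∎

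**Proof of Corollary 1.** Assume item 1 with size $s$, and fix $\varepsilon$. Apply the second implication of Theorem 1(1) with $r=\lceil s/(cd)\rceil=o(d)$. It gives $A(r,0)\ge p-2\varepsilon$ for large $d$. Conversely, assume item 2 and apply Theorem 1(2) with $\gamma=0$. In both directions, let $\varepsilon\to0$ sufficiently slowly. ∎

**Proof of Theorem 2.** In the proof of Theorem 1(1), set $U'=R'U_0$, with $R'$ an independent copy of $R$. Applying (10) to both rotations gives item 2.

For item 1, condition also on $R$ and let $p_{yy'}=\mathbb E[g_y(RX)f_{y'}(R'X)]$. This is a 1-Lipschitz functional of $f\circ R'$. Its mean over $R'$ is $\mathbb E[g_y(RX)\bar f_{y'}(B)]$, where $\bar f(B)=\mathbb E[f(X)\mid B]$. Apply Lemma 2 to these $k^2$ functionals with $\eta=\varepsilon/(8k)$. Outside the exceptional event,
$$\Pr[S=\hat S(Y)]\le\sum_y\max_{y'}p_{yy'}+\omega(t)\le\mathbb E\max_{y'}\bar f_{y'}(B)+\frac\varepsilon4\le A(V,0)+\frac{3\varepsilon}8.$$
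For small $c$, the exceptional events have total probability at most $2^{-cd(r+1)}$. ∎

**Proof of Theorem 3.** Let $g(x)$ be the point mass at $G(x)$. With one half of $x$ fixed, $G$ is a halfspace in the other half. The noise in Assumption 1 therefore flips $G$ with probability at most $2\arccos(e^{-t})/\pi$, so the assumption holds uniformly in $d$. Fix $\varepsilon'$ much smaller than $\varepsilon$, and $t$ with $\omega(t)\le\varepsilon'/8$.

In the coordinates $x^\pm=(x^{(1)}\pm x^{(2)})/\sqrt2$, we have $G=\operatorname{sign}(|x^+|^2-|x^-|^2)$. Orthogonal maps of either block preserve $f$, and swapping the blocks only swaps its two coordinates. So $M$ commutes with all these maps and is a multiple of the identity. Lemma 2 therefore applies with $V=\{0\}$ and $D=d$.

Consequently, (10) and the proof of Theorem 2 hold, with $\varepsilon'$ in place of $\varepsilon$, for families of size $cd^2$ and with failure probability $2^{-cd^2}$. Here $U'$ is independent of $U$, and $A(\{0\},0)=1/2$. This gives both claims about $S$.

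*Item 1.* Let $\Lambda_d(u)$ be the Bayes accuracy for $G(X)$ given $O=\sqrt uX+\sqrt{1-u}N$. Given $O$, we have $X\sim\mathcal N(\sqrt uO,(1-u)I)$. Then $\langle X^{(1)},X^{(2)}\rangle/\sqrt{d/2}$ is a sum of conditionally independent terms. Its conditional variance tends to $1-u^2$ in probability. Its conditional mean $u\langle O^{(1)},O^{(2)}\rangle/\sqrt{d/2}$ tends in law to $\mathcal N(0,u^2)$. Lyapunov's central limit theorem gives
$$\Lambda_d(u)\to\tfrac12+\tfrac1\pi\arcsin u,$$
the case $u=1$ being trivial. The convergence is uniform, because $\Lambda_d$ is monotone and the limit is continuous.

The law of $\Theta$ given $O$ satisfies (9), by the same argument as before. By (7), its expected $\operatorname{val}_b$ is $\Phi_b(u)+o(1)$ for every typical $b$. Since $G$ is scale invariant, replacing $f$ by $g$ turns this expected value into $\Lambda_d(u)$. The replacement costs at most $\mathbb E[\,|f(X)-g(X)|\mid B=b]$, which does not depend on $u$ and has mean at most $\omega(t)$. So (10), and (8) with $q=1$, give
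$$p\le\tfrac12+\tfrac1\pi\,\mathbb E\arcsin a(\mu)^2+\varepsilon'+o(1).$$

The function $\varphi(x)=\arcsin(1-2^{-x})$ has derivative $(\ln2)\sqrt{(1-u)/(1+u)}$, where $u=1-2^{-x}$. It is thus increasing, concave and Lipschitz. It is also bounded, with $\varphi(0)=0$. Jensen's inequality, Lemma 3(2) and $I(X;Z)\le\gamma+1$ give
$$\mathbb E\arcsin a(\mu)^2\le\varphi\big((1+o(1))\,2\gamma/d+o(1)\big)\le\varphi(2\gamma/d)+o(1).$$

*Item 3.* Let $P_j$ be the Gegenbauer polynomials for $\mathbb S^{d-1}$, normalised by $P_j(1)=1$. The function $G$ is even and has mean zero. By the addition theorem,
$$\mathbb E_R\,G(R\theta)G(R\theta')=\sum_{j\ge2}w_jP_j(\langle\theta,\theta'\rangle),\qquad w_j\ge0,\quad\sum_jw_j=1.$$
Laplace's formula states that $P_j(u)=\mathbb E(u+\mathrm i\sqrt{1-u^2}\,\zeta)^j$, where $\zeta$ is a coordinate of a uniform point of $\mathbb S^{d-2}$ (Atkinson & Han, 2012, Chapter 2). Hence $|P_j(u)|\le u^2+1/(d-1)$ for $j\ge2$.

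Let $\Sigma=\mathbb E[\Theta\Theta^\top\mid Z]$. Two independent posterior samples have mean squared inner product $\|\Sigma\|_F^2$. This is at most $\|\Sigma\|_{\rm op}$, because $\operatorname{tr}\Sigma=1$. By Cauchy–Schwarz,
$$\big(2\,\mathbb E_R\operatorname{Acc}(W,g\circ R)-1\big)^2\le\mathbb E_R\,\mathbb E\big(\mathbb E[G(R\Theta)\mid Z]\big)^2\le\mathbb E\|\Sigma\|_{\rm op}+\frac1{d-1}.$$
Take $v(Z)$ to be a top eigenvector of $\Sigma$, and use (1) and (10).

*Achievability.* The first claim is Theorem 1(2) with $r=0$, since $A(0,q)\ge\Lambda_d(q)$. For the second, output $G(\hat UX)$, where $\hat U$ is the nearest point to $U$ in a $\delta$-net of $SO(d)$ in operator norm. The net needs at most $(3/\delta)^{d^2}$ elements. By Lemma 1, the error probability is at most $(2\omega(t)+\delta/t)^2$, which can be made arbitrarily small. Finally, $I(X;Z\mid Y)$ is at most the binary entropy of the error probability. ∎

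**Proof of Theorem 4.** Take $V=\{0\}$ and put $\psi(u)=\sum_{j>\ell}\xi_ju^j$. Split $F=F_{\rm lo}+F_{\rm hi}$ into its spherical harmonics of degree at most $\ell$ and above $\ell$. The two parts are independent. The recurrence
$$uP_j(u)=\frac{(j+d-2)P_{j+1}(u)+jP_{j-1}(u)}{2j+d-2}$$
shows that $u^j$ is a convex combination of $P_0,\dots,P_j$ whose weight on $P_j$ tends to one. Since $|P_j|\le1$, the covariance function of $F_{\rm hi}$ converges uniformly to $\psi$. Its covariance operator has trace at most one and is scalar on each harmonic degree. Each degree above $\ell$ has dimension $\Omega(d^{\ell+1})$, so the operator norm is $O(d^{-\ell-1})$.

Fix a small $\tau>0$, and let $[x]$ be the nearest point to $x$ in $\tau^2\mathbb Z\cap[-1/\tau,1/\tau]$.

*Upper bound.* Let $\chi(x)$ be $\frac12+\frac x{2\tau}$ clipped to $[0,1]$, and let $w=[F_{\rm lo}(\Theta)]$. Replace $Y$ by a label that is positive with probability $\chi(w+F_{\rm hi}(\Theta))$. As $F(\Theta)$ is standard Gaussian and $\mathbb E|w-F_{\rm lo}(\Theta)|=O(\tau^2)$, (1) shows that this changes all accuracies by at most a common amount of mean $O(\tau)$.

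Only the $(\kappa d+1)$-bounded members of the family matter, and this subfamily does not depend on $F$. Condition on $F_{\rm lo}$. Each accuracy is an $O(1/\tau)$-Lipschitz function of $F_{\rm hi}\in L^2$. By Gaussian concentration, the expected maximum over the subfamily exceeds the largest expectation by at most
$$O\big(\tau^{-1}\sqrt{s/d^{\ell+1}}\big)=o(1).$$

It remains to bound the expected accuracy of one fixed encoder. Append $w$ to its output, which adds a bounded amount of leakage, and apply Lemma 3. The expected accuracy is at most $\mathbb E\,\Gamma_w(\mu)$, where
$$\Gamma_w(\mu)=\mathbb E_{F_{\rm hi}}\max\{\pi_\mu,1-\pi_\mu\},\qquad\pi_\mu=\int\chi(w+F_{\rm hi}(\theta))\,d\mu(\theta).$$

Fix $w$, and consider any sequence of measures with $d\to\infty$, $\sigma(\mu)\to0$ and $a(\mu)^2\to u$. Let $N_1,N_2$ be independent centred Gaussians with variances $\psi(u)$ and $\psi(1)-\psi(u)$. By (5), independent samples $\theta_1,\dots,\theta_m$ from $\mu$ have pairwise inner products tending to $u$ in probability. So $(F_{\rm hi}(\theta_i))_{i\le m}$ converges to a Gaussian vector with variances $\psi(1)$ and covariances $\psi(u)$. Therefore
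$$\mathbb E\,\pi_\mu^m\to\mathbb E\big(\mathbb E[\chi(w+N_1+N_2)\mid N_1]\big)^m\quad\text{for all }m.$$

Moments determine convergence in law on $[0,1]$. Hence $\Gamma_w(\mu)\to\Psi_w(u)$, the Bayes accuracy of predicting from $N_1$ a label that is positive with probability $\chi(w+N_1+N_2)$. The function $\Psi_w$ is continuous and non-decreasing. By passing to subsequences, we see that $\Gamma_w(\mu)-\Psi_w(a(\mu)^2)\to0$ uniformly over the finitely many $w$ and all $\mu$ with $\sigma(\mu)\le d^{-1/8}$.

Lemma 3(1), and Lemma 3(3) with arbitrarily small $\delta$, now give $\mathbb E\,\Gamma_w(\mu)\le\mathbb E\,\Psi_w(q)+o(1)$, uniformly in the encoder and in $F_{\rm lo}$. Average over $F_{\rm lo}$, let $d\to\infty$, and then let $\tau\to0$. The resulting bound is the Bayes accuracy for $\operatorname{sign}(N_0+N_1+N_2)$ given $(N_0,N_1)$, where $u=q$ and $N_0$ is an independent centred Gaussian of variance $1-\psi(1)$. This equals $\frac12+\frac1\pi\arcsin\sqrt\Xi$, with $\Xi=1-\psi(1)+\psi(q)$, as claimed.

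*Lower bound.* The harmonics of degree at most $\ell$ form a space of dimension $O(d^\ell)$. Its $L^2$ ball of radius $1/\tau$ has a $\tau^2$-net with $2^{O(d^\ell)}\le2^s$ elements for large $d$. This ball contains $F_{\rm lo}$ with probability at least $1-\tau^2$.

Fix $\delta<\sqrt q/2$. The encoder stores the net element $\hat F$ nearest to $F_{\rm lo}$. It sends $[\hat F(\Theta)]$ and a uniform point $e$ of the band $\sqrt q-2\delta\le\langle e,\Theta\rangle\le\sqrt q-\delta$. Applying (11) with $(\sqrt q-\delta)^2$ in place of $q$ shows that this encoder is $\kappa d$-bounded for large $d$.

The provider predicts $\operatorname{sign}([\hat F(\Theta)]+\bar F)$, where $\bar F$ is the average of $F_{\rm hi}$ over the corresponding band around $e$. Any point of that band has inner product $q+O(\delta)$ with a uniform point of it, with probability $1-o(1)$. So, given $(\Theta,e)$, both $\operatorname{Var}\bar F$ and $\operatorname{Cov}(\bar F,F_{\rm hi}(\Theta))$ tend to $\psi(q)$ as $d\to\infty$ and then $\delta\to0$.

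The conditionally Gaussian variable $F_{\rm lo}(\Theta)+\bar F$ thus has limiting variance $\Xi>0$ and limiting correlation $\sqrt\Xi$ with $F(\Theta)$. Their signs agree with limiting probability $\frac12+\frac1\pi\arcsin\sqrt\Xi$. Finally, $[\hat F(\Theta)]-F_{\rm lo}(\Theta)\to0$ in probability as $\tau\to0$, uniformly in $d$. The provider's accuracy therefore has the same limit. ∎
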